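# On the loss-free improvement of estimators of ordered scale parameters based on doubly type-II censored samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider doubly type-II censored samples from two exponential populations with unknown locations and ordered scales $\sigma_1\le\sigma_2$. The best affine equivariant estimator (BAEE) $cV_i$ of $\sigma_i$ can be improved under a general bowl-shaped loss, but the known corrections are built from the loss. We ask whether one correction can serve all such losses. For $\sigma_1$ it cannot, even if the losses are required to share the same BAEE. For $\sigma_2$ it can. We construct an explicit statistic $V^*$, free of the loss, such that $cV^*$ dominates $cV_2$ under every bowl-shaped loss whose BAEE is $cV_2$. Every statistic with this property lies stochastically between $V_2$ and $V^*$ at every parameter point. This determines, for each loss and each parameter point, the smallest risk that a loss-free correction can attain. The Stein-type estimator of $\sigma_2$ becomes loss-free when it is truncated at $cV^*$. Special losses, other sampling schemes and exact risk comparisons are included.

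**Keywords:** Doubly type-II censored sample, Best affine equivariant estimator, Bowl-shaped loss, Universal domination, Stochastic order, Least favourable distribution.

## 1. Introduction

In a life test, the earliest failures may go unrecorded and the test may stop before the last ones occur. The observed order statistics then form a doubly type-II censored sample. An estimate of the scale obtained from such a sample often has several users, who weigh overestimation and underestimation differently.

Stein [18] showed that the best affine equivariant estimator (BAEE) of a normal variance is inadmissible. Brown [4], Brewster and Zidek [3] and Kubokawa [13] developed methods for general bowl-shaped losses. Elfessi [6] and Madi [15] treated one doubly censored exponential sample. Bajpai and Patra [2] treated two such samples with ordered scales, and improved the BAEE of each scale. Other recent results under general losses are given in [7], [12] and [16]. In these works the loss is fixed first, and the improved estimator is derived from it.

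Domination under many losses at once was studied by Hwang [9] and by Brown and Hwang [5]. For order restrictions it was studied by Kelly [11] and by Hwang and Peddada [10]. These authors compare two fixed estimators under all increasing functions of the absolute error. That class excludes the entropy loss and the other asymmetric losses used for scale parameters. Moreover, the fixed benchmark need not be the BAEE for the loss at hand. We therefore ask a different question: *can the correction to the BAEE be chosen without knowing the loss?* We are not aware of an earlier treatment of it.

We use the model of [2]. For $i=1,2$, a sample of size $n_i$ is drawn from the density $\sigma_i^{-1}e^{-(x-\mu_i)/\sigma_i}$, $x>\mu_i$, and the order statistics $X_{i(a_i)},\dots,X_{i(b_i)}$ are observed. The two samples are independent. The parameter $\theta=(\mu_1,\mu_2,\sigma_1,\sigma_2)$ is unknown, with $\eta=\sigma_1/\sigma_2\le1$. Let $m_i=b_i-a_i\ge1$ and $M=m_1+m_2$.

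The normalized spacings
$$D_{ij}=(n_i-j+1)(X_{i(j)}-X_{i(j-1)}),\qquad a_i<j\le b_i,$$
are independent exponential variables with mean $\sigma_i$. They are independent of
$$X_i:=X_{i(a_i)}=\mu_i+\sigma_i\sum_{j=n_i-a_i+1}^{n_i}E_{ij}/j,\tag{1.1}$$
where the $E_{ij}$ are independent standard exponential variables. Put $V_i=\sum_jD_{ij}$ and $S=V_1+V_2$. Statistics and estimators are positive, may use all the data, and may be randomized.

Write $f_m$, $F_m$ and $\bar F_m$ for the density, distribution function and survival function of $T\sim Gamma(m,1)$. We shall use
$$F_m-F_{m+1}=f_{m+1},\qquad uf_m(ut)=m f_{m+1}(u)\,t^{m-1}e^{u(1-t)}.\tag{1.2}$$

A *bowl-shaped loss* is a continuously differentiable function $L$ on $(0,\infty)$ with $L(1)=0$ and $(t-1)L'(t)>0$ for $t\ne1$. The risk of an estimator $\delta$ of $\sigma_i$ is $R_L(\theta,\delta)=E_\theta L(\delta/\sigma_i)$. For $c>0$, let $\mathcal L_m(c)$ be the class of bowl-shaped losses with
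$$E|TL'(cT)|<\infty,\qquad E\{TL'(cT)\}=0 .$$
For $L\in\mathcal L_{m_i}(c)$ the BAEE of $\sigma_i$ is $cV_i$ [2, Lemma 1.1].

**Definition.** A statistic $\hat V$ is *loss-free for $\sigma_i$* if $R_L(\theta,c\hat V)\le R_L(\theta,cV_i)$ for all $\theta$, all $c>0$ and all $L\in\mathcal L_{m_i}(c)$.

A loss-free statistic can be reported in place of $V_i$. Each user multiplies it by the constant that he or she would have used anyway, and no user is worse off. The following lemma reduces this property to the monotonicity of one function.

**Lemma 1.1.** *Let $N$ be a positive random variable with distribution function $G$, and put*
$$h(u)=\frac{F_m(u)-G(u)}{f_{m+1}(u)},\qquad u>0 .$$

*(i) Fix $c>0$. If $EL(cN)\le EL(cT)$ for all $L\in\mathcal L_m(c)$, then $h(u_1)\ge\max\{h(u_2),0\}$ whenever $u_1<1/c<u_2$.*

*(ii) The inequality $EL(cN)\le EL(cT)$ holds for all $c>0$ and all $L\in\mathcal L_m(c)$ if and only if $h$ is nonincreasing. In that case $F_{m+1}\le G\le F_m$, and the inequality is strict for every $L$ unless $h$ is constant.*

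**Proof:** Let $\ell(u)=L(cu)$ and $u_0=1/c$. By Tonelli's theorem,
$$E\ell(N)=\int_0^{u_0}|\ell'|\,G\,du+\int_{u_0}^\infty\ell'\,(1-G)\,du.\tag{1.3}$$
The conditions defining $\mathcal L_m(c)$ say that $\ell'f_{m+1}$ is integrable with integral zero. Also $F_m/f_{m+1}\to1$ as $u\to0$, and $\bar F_m/f_{m+1}\to0$ as $u\to\infty$. Hence $E\ell(T)<\infty$,
$$E\ell(N)-E\ell(T)=\int_0^\infty\ell'f_{m+1}h\,du,\tag{1.4}$$
and
$$\limsup_{u\to0}h(u)\le1,\qquad\liminf_{u\to\infty}h(u)\ge0.\tag{1.5}$$

(i) Let $\ell_0'(u)$ be $(u-u_0)e^{-u}$, multiplied on one side of $u_0$ by the positive constant that makes $\int\ell_0'f_{m+1}=0$. Let $\alpha_1$ and $\alpha_2$ be continuous probability densities with compact supports in $(0,u_0)$ and $(u_0,\infty)$ respectively. For $\varepsilon>0$, the derivative
$$\ell'=(\alpha_2-\alpha_1)/f_{m+1}+\varepsilon\ell_0'$$
defines a bounded loss in $\mathcal L_m(c)$. Letting $\varepsilon\to0$ in (1.4) gives $\int\alpha_2h\le\int\alpha_1h$. Since $h$ is right continuous, concentrating $\alpha_j$ just to the right of $u_j$ gives $h(u_2)\le h(u_1)$. Letting $u_2\to\infty$ and using (1.5) gives $h(u_1)\ge0$.

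(ii) Necessity follows from (i). Conversely, if $h$ is nonincreasing, the right side of (1.4) equals $\int\ell'f_{m+1}\{h-h(u_0)\}\,du$. This is negative unless $h$ is constant, when it is zero. Finally, (1.5) gives $0\le h\le1$, which by (1.2) means $F_{m+1}\le G\le F_m$. ∎

The second lemma removes the locations, whatever the amount of left censoring. It adapts a device that Lehmann and Stein [14] used for normal samples. Let $\Omega$ consist of $X_1$, $X_2$, the ratios $D_{ij}/V_i$ and any auxiliary randomization. The data are a function of the independent variables $V_1,V_2,\Omega$.

**Lemma 1.2.** *Fix $\theta$, and let $0<\tau_1\le\tau_2$ with $\tau_i\le\sigma_i$. There is a mixture $Q_{\tau_1,\tau_2}$, over the locations, of the model distributions with scales $(\tau_1,\tau_2)$ under which $V_1,V_2,\Omega$ are independent, $V_i/\tau_i\sim Gamma(m_i,1)$, and $\Omega$ has the same law as under $\theta$.*

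**Proof:** For $\tau\le\sigma$ we have the identity of Laplace transforms
$$\frac1{1+\sigma t}=\frac1{1+\tau t}\Big\{\frac\tau\sigma+\Big(1-\frac\tau\sigma\Big)\frac1{1+\sigma t}\Big\}.$$
So $\sigma_iE_{ij}$ is distributed as $\tau_iE_{ij}$ plus an independent nonnegative variable. Absorb these extra variables into the location in (1.1). The spacings do not involve the locations. ∎

We use Lemma 1.2 through the fact that a risk inequality valid at every parameter point remains valid under $Q_{\tau_1,\tau_2}$.

Section 2 shows that the BAEE of $\sigma_1$ has no loss-free improvement. Section 3 constructs loss-free improvements for $\sigma_2$ and finds their exact limits. Section 4 covers other sampling schemes, and Section 5 compares risks.

## 2. Loss-free estimation of $\sigma_1$

In this section $m=m_1$. The first theorem excludes more than loss-free statistics, because the competing estimator may depend on $c$ in any way.

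**Theorem 2.1.** *Fix $c>0$. If an estimator $\delta$ of $\sigma_1$ satisfies $R_L(\theta,\delta)\le R_L(\theta,cV_1)$ for all $\theta$ and all $L\in\mathcal L_m(c)$, then $\delta=cV_1$ almost surely under every $\theta$. In particular, $V_1$ is the only loss-free statistic for $\sigma_1$.*

**Proof:** Fix $\theta$. Put $\hat V=\delta/c$ and $K(x\mid v)=P_\theta(\hat V\le x\mid V_1=v)$. By Lemma 1.2, this conditional law is the same under every $Q_{\tau,\sigma_2}$ with $\tau\le\sigma_1$. Define
$$H_x(u)=m\int_0^\infty\{1(t\le1)-K(x\mid xt)\}\,t^{m-1}e^{u(1-t)}\,dt .$$
By (1.2), the function $h$ of $N=\hat V/\tau$ under $Q_{\tau,\sigma_2}$ is $h(u)=H_{\tau u}(u)$. Take $u_1=1/(2c)$ and $u_2=2/c$. Lemma 1.1(i) gives
$$H_{\tau u_1}(u_1)\ge\max\{H_{\tau u_2}(u_2),0\},\qquad 0<\tau\le\sigma_1.\tag{2.1}$$

Let $0<x\le\sigma_1u_1$ and $x_j=4^{-j}x$. Put $e_j(t)=|1(t\le1)-K(x_j\mid x_jt)|$. The expression inside this absolute value is nonnegative for $t<1$ and nonpositive for $t>1$. Therefore
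$$\Delta_j:=H_{x_j}(u_2)-H_{x_j}(u_1)=m\int_0^\infty e_j(t)\,t^{m-1}\big|e^{u_2(1-t)}-e^{u_1(1-t)}\big|\,dt\ge0 .$$
Apply (2.1) with $\tau=x/u_1$ and with $\tau=x_j/u_2$. We obtain
$$H_{x_0}(u_1)\ge0,\qquad H_{x_{j+1}}(u_1)\ge H_{x_j}(u_1)+\Delta_j .$$
Since $H_{x_j}(u_1)\le e^{u_1}$, the series $\sum\Delta_j$ converges. Hence $e_j(t)\to0$ for almost every $t$, and $H_{x_j}(u_1)\to0$ by dominated convergence. A nonnegative nondecreasing sequence with limit zero vanishes, so $\Delta_0=0$.

Thus the events $\{\hat V\le x\}$ and $\{V_1\le x\}$ agree $P_\theta$-almost surely for every $x\le\sigma_1u_1$. Multiplying both scales by a large constant, with the locations fixed, does not change the null sets. So the events agree for every $x>0$, and $\hat V=V_1$ almost surely. ∎

The losses built in Lemma 1.1 are not convex. The next theorem shows that familiar convex losses already exclude a common correction. The linex loss $e^{p(t-1)}-p(t-1)-1$, $p>0$, belongs to $\mathcal L_m(c_p)$ with $c_p=(1-e^{-p/(m+1)})/p$.

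**Theorem 2.2.** *Suppose that the risk of $\hat V/(m+1)$ is nowhere larger than that of the BAEE of $\sigma_1$ under the quadratic loss $(t-1)^2$. Suppose that the same holds for $c_p\hat V$ under the linex loss, for an unbounded set of values $p>0$. Then $\hat V=V_1$ almost surely.*

**Proof:** Fix $\theta$ and work under $Q_{\tau,\sigma_2}$, $0<\tau<\sigma_1$. Let $N=\hat V/\tau$ and $d(\tau)=EN-m$, which is finite by the quadratic hypothesis. The linex hypothesis reads
$$Ee^{p(c_pN-1)}-pc_pEN\le e^{-p/(m+1)}-pc_pm .$$
So $pc_pd(\tau)\ge-e^{-p/(m+1)}$. Letting $p\to\infty$ gives $d\ge0$.

For the opposite bound we use the method of Hodges and Lehmann [8]. The laws $Q_{\tau,\sigma_2}$ form an exponential family with Fisher information $m/\tau^2$. The Cramér–Rao inequality gives
$$m+1\ge E(N-m-1)^2\ge\frac{(m+d+\tau d')^2}{m}+(d-1)^2\ge m+1+2\tau d'+d^2 .$$
Suppose that $d(\tau_0)>0$. Then $d>0$ on $(0,\tau_0]$, and
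$$1/d(\tau)\le1/d(\tau_0)-\tfrac12\log(\tau_0/\tau),$$
which is impossible for small $\tau$. Hence $d\equiv0$.

By completeness of $V_1$ we get $E(\hat V\mid V_1)=V_1$. The quadratic hypothesis then forces $E(\hat V-V_1)^2=0$. Finally, $Q_{\tau,\sigma_2}$ and $P_\theta$ have the same null sets. ∎

**Remark 2.1.** A few losses can be served together. Under the quadratic, entropy and symmetric losses of [2], the statistic $\min\{V_1,(m_1+1)S/(M+1)\}$ shrinks no further than the corresponding estimator $\delta_{1S1}$ of [2]. It therefore improves all three BAEEs, by the conditional argument of [2, Theorem 2.1].

**Remark 2.2.** Both proofs apply to a single exponential sample. They also apply to a normal variance with unknown mean. There $2m$ is the number of degrees of freedom, and Lemma 1.2 holds with a normal mixing law. So the improvement discovered by Stein [18] has no loss-free version either.

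## 3. Loss-free estimation of $\sigma_2$

In this section $m=m_2$ and $r=m_1$. By Lemma 1.1, if $\hat V$ is loss-free then $\hat V/\sigma_2$ is stochastically at most $Gamma(m+1,1)$. We construct a statistic that reaches this bound when $\sigma_1=\sigma_2$, by moving one degree of freedom from the first sample to the second.

Let $I_{j,l}$ be the $Beta(j,l)$ distribution function. Define
$$V^*=S\,\Psi(V_2/S),\qquad\Psi=I_{m+1,r-1}^{-1}\circ I_{m,r}\qquad(r\ge2),\tag{3.1}$$
and $V^*=S$ if $r=1$. For example, $r=2$ gives
$$V^*=\big[V_2^{m}\{V_2+(m+1)V_1\}\big]^{1/(m+1)}.$$

For $s>1$, put $y(s)=s\Psi^{-1}(1/s)$ if $r\ge2$, and $y(s)=0$ if $r=1$. Then
$$V^*>x\iff S>x\ \text{ and }\ V_2>x\,y(S/x).\tag{3.2}$$

The results of this section rest on the following lemma. The convexity of $y$ alone follows from the convex ordering of beta distributions proved by Arab, Oliveira and Wiklund [1]. Theorem 3.4 needs complete monotonicity.

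**Lemma 3.1.** *For $r\ge2$, the function $y$ is completely monotone on $(1,\infty)$, with $y(1+)=1$ and $y(\infty)=0$. In particular, $y$ is convex and strictly decreasing, and $V_2<V^*<S$.*

**Proof:** Write $\chi=\Psi^{-1}$. The limits follow from $\chi(1)=1$ and $\chi(z)=O(z^{1+1/m})$ as $z\downarrow0$.

Let $\mathbb H$ be the upper half-plane. For positive integers $j,l$, form a Riemann surface $\Sigma(j,l)$ by attaching two sectors to $\mathbb H$:

- along $(-\infty,0)$, the sector $\pi\le\arg w<j\pi$ of the surface of $\log w$;
- along $(1,\infty)$, the sector $-(l-1)\pi<\arg(w-1)\le0$ of the surface of $\log(w-1)$.

This is a many-sheeted triangle with vertices $0,1,\infty$ and with angles $j\pi$ at $0$ and $l\pi$ at $1$. By the Schwarz–Christoffel formula, the polynomial $I_{j,l}$ maps $\mathbb H$ conformally onto $\Sigma(j,l)$. Indeed, take the Riemann map sending $0,1,\infty$ to the vertices, and project it to the plane. It is real on the real axis and finitely valent, so it extends by reflection to a polynomial. Its derivative is a multiple of $z^{j-1}(1-z)^{l-1}$.

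The map $I_{m,r}^{-1}:\Sigma(m,r)\to\mathbb H$ sends the side $\arg w=m\pi$ to the negative axis. By reflection in this side it extends to $\Sigma(m+1,r)$. The extension sends the added half-plane $m\pi<\arg w<(m+1)\pi$ into the lower half-plane. Since $\Sigma(m+1,r-1)\subset\Sigma(m+1,r)$, the function $\chi=I_{m,r}^{-1}\circ I_{m+1,r-1}$ continues analytically from $(0,1)$ to $\mathbb H$, where it omits $[0,\infty)$.

Take $\arg\chi\in(0,2\pi)$, and consider the bounded harmonic function $\arg\chi(z)-\arg z$ on $\mathbb H$.

- If $z$ tends to a point of $(0,\infty)$, then $I_{m+1,r-1}(z)$ is eventually in $\Sigma(m,r)$. So $\arg\chi\in(0,\pi)$, while $\arg z\to0$.
- If $z$ tends to a point of $(-\infty,0)$, then $I_{m+1,r-1}(z)$ is eventually in the added half-plane. So $\arg\chi\in(\pi,2\pi)$, while $\arg z\to\pi$.

The maximum principle for bounded harmonic functions allows the two exceptional points $0$ and $\infty$. It gives $0\le\arg\{\chi(z)/z\}\le\pi$ on $\mathbb H$.

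Put $z=1/s$ and reflect in $(1,\infty)$. Then $y$ is analytic on $\mathbb C\setminus(-\infty,1]$, positive on $(1,\infty)$, and satisfies $\operatorname{Im}s\cdot\operatorname{Im}y(s)\le0$. By the analytic characterization of Stieltjes functions [17, Chapter 7], a function with these properties has the form
$$y(s)=y(\infty)+\int_{[0,\infty)}\frac{\omega(dt)}{s-1+t}$$
for a positive measure $\omega$. Hence $y$ is completely monotone. Finally, $y<1$ gives $t<\Psi(t)<1$ on $(0,1)$, so $V_2<V^*<S$. ∎

**Theorem 3.2.** *The statistic $V^*$ is loss-free for $\sigma_2$. For every $c>0$ and every $L\in\mathcal L_m(c)$,*
$$R_L(\theta,cV^*)<R_L(\theta,cV_2)\quad\text{if }\sigma_1<\sigma_2,$$
*and the two risks are equal if $\sigma_1=\sigma_2$.*

**Proof:** We may take $\sigma_2=1$. Let $h^*_\eta$ be the function $h$ of $N=V^*$.

If $\eta=1$, then $S\sim Gamma(m+r,1)$ is independent of $V_2/S\sim Beta(m,r)$. For $r\ge2$, the variable $\Psi(V_2/S)$ has the $Beta(m+1,r-1)$ law. So $V^*\sim Gamma(m+1,1)$, and this is also true for $r=1$. Thus $h_1^*\equiv1$.

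For $0<t<1$, let $W(t)=y^{-1}(1-t)-1+t$ if $r\ge2$, and $W(t)=t$ if $r=1$. By Lemma 3.1, $W$ is increasing and convex with $W(0+)=0$. By (3.2), if $V_2=u(1-t)$, then $V^*>u$ exactly when $V_1>uW(t)$. Put $\lambda=u/\eta$. By (1.2),
$$
\begin{aligned}
h_\eta^*(u)=\frac{P(V_2\le u<V^*)}{f_{m+1}(u)}&=m\int_0^1(1-t)^{m-1}e^{ut}\bar F_r(\lambda W(t))\,dt\\
&=\int_0^\lambda e^{-(1-\eta)\xi}\pi_\lambda(\xi)\,d\xi,
\end{aligned}\tag{3.3}
$$
where
$$\pi_\lambda(\xi)=\frac m\lambda\Big(1-\frac\xi\lambda\Big)^{m-1}e^{\xi}\,\bar F_r\big(\lambda W(\xi/\lambda)\big),\qquad0<\xi<\lambda .$$
The integral of $\pi_\lambda$ is $h_1^*(\lambda)=1$, so $\pi_\lambda$ is a probability density.

The hazard rate $\rho=f_r/\bar F_r$ is nondecreasing, and
$$\frac{\partial}{\partial\xi}\log\pi_\lambda(\xi)=1-\frac{m-1}{\lambda-\xi}-\rho\big(\lambda W(\xi/\lambda)\big)\,W'(\xi/\lambda).$$
By convexity, the positive quantities $\lambda W(\xi/\lambda)$ and $W'(\xi/\lambda)$ are nonincreasing in $\lambda$. So the displayed derivative is nondecreasing in $\lambda$. The supports also increase with $\lambda$. Hence the family $\pi_\lambda$ has monotone likelihood ratio and is stochastically increasing.

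It follows from (3.3) that $h_\eta^*$ is nonincreasing. For $\eta<1$, (3.3) also gives $e^{-(1-\eta)u/\eta}\le h^*_\eta(u)<1$, so $h_\eta^*$ is not constant. Lemma 1.1(ii) completes the proof. ∎

**Example 3.1.** Apply the theorem using only the first two observed values of the first sample. It shows that $V_2+D_{1,a_1+1}$ is loss-free. Thus adding one normalized spacing from the population with the smaller scale improves the BAEE under every bowl-shaped loss.

### 3.1. Truncated estimators

The statistic $V^*$ gains nothing at $\sigma_1=\sigma_2$. To gain there, we move from $V_2$ towards $V^*$ only as far as a target $C$. Let
$$V^*_C=\min\{V^*,\max(V_2,C)\}.$$

**Theorem 3.3.** *The statistic $V_C^*$ is loss-free for $\sigma_2$ if (i) $C$ is a positive constant, or (ii) $C=\kappa S$ with $0<\kappa<1$. In both cases the improvement is strict at every $\theta$ and for every loss.*

**Proof:** (i) The function $h$ of $V_C^*/\sigma_2$ is $h^*_\eta(u)1(u<C/\sigma_2)$. It is nonincreasing and not constant.

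(ii) Take $\sigma_2=1$. Now $h(u)=h_\eta^*(u)q(u)$, where
$$q(u)=P(\kappa S>u\mid V_2\le u<V^*).$$
By (3.2), the conditional density of $(s,v)=(S/u,V_1/u)$ is proportional to
$$v^{r-1}(s-v)^{m-1}e^{-uZ},\qquad Z=s+(\eta^{-1}-1)v,$$
on the region $s>1$, $s-1\le v<s-y(s)$. This region does not depend on $u$. Hence
$$q'(u)=-\operatorname{Cov}\{1(\kappa s>1),Z\}.$$

Both endpoints of the range of $v$ increase with $s$. For $s'>s$, the ratio $(s'-v)/(s-v)$ increases with $v$. So the law of $v$ given $s$ has monotone likelihood ratio, and $E(Z\mid s)$ is strictly increasing. The covariance is therefore positive, and $h$ is strictly decreasing. Lemma 1.1(ii) applies in both cases. ∎

### 3.2. The boundary of the loss-free class

We now show that no use of the locations, the individual spacings or randomization can go beyond $V^*$.

**Theorem 3.4.** *If $\hat V$ is loss-free for $\sigma_2$, then for every $\theta$ and every $x>0$,*
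$$P_\theta(V_2>x)\le P_\theta(\hat V>x)\le P_\theta(V^*>x).$$

**Proof:** The first inequality is contained in Lemma 1.1(ii). For the second, we regard the two events as critical regions and construct a least favourable distribution on the line of equal scales.

Fix $\theta$ and $x$. Put $\lambda_1=1/\sigma_1$, $\gamma=1/\sigma_1-1/\sigma_2\ge0$ and
$$\varphi=1(V^*>x)-1(\hat V>x).$$
Let $\nu$ be the product of $v_1^{r-1}dv_1$, $v_2^{m-1}dv_2$ and the law of $\Omega$ under $\theta$. With respect to $\nu$, the density of $P_\theta$ is proportional to $e^{-\lambda_1S+\gamma V_2}$. For $\lambda\ge\lambda_1$, the density of $Q=Q_{1/\lambda,1/\lambda}$ is proportional to $e^{-\lambda S}$.

Lemma 1.1(ii) and the identity $h_1^*\equiv1$ give
$$Q(\hat V>x)\le\bar F_{m+1}(\lambda x)=Q(V^*>x).$$
That is,
$$\int\varphi^-e^{-\lambda(S-x)}\,d\nu\le\int\varphi^+e^{-\lambda(S-x)}\,d\nu,\qquad\lambda\ge\lambda_1.\tag{3.4}$$

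If $r=1$, then $\varphi^-$ vanishes on $\{S>x\}$ and $\varphi^+$ vanishes on $\{S\le x\}$. Letting $\lambda\to\infty$ in (3.4) gives $\varphi^-=0$ almost everywhere, and the result follows.

Now let $r\ge2$. By Lemma 3.1 and the exponential series, $g(s)=\exp\{\gamma x\,y(s/x)\}$ is completely monotone on $(x,\infty)$, with $g(x+)=e^{\gamma x}$. By Bernstein's theorem,
$$g(s)=\int_{[0,\infty)}e^{-t(s-x)}\Lambda(dt)$$
for a positive measure $\Lambda$ of mass $e^{\gamma x}$. Use this integral to define $g(s)\in[e^{\gamma x},\infty]$ for $s\le x$ as well. Put $\lambda=\lambda_1+t$ in (3.4) and integrate with respect to $\Lambda$. This gives
$$\int\varphi^-e^{-\lambda_1S}g(S)\,d\nu\le\int\varphi^+e^{-\lambda_1S}g(S)\,d\nu.\tag{3.5}$$

Where $\varphi^+>0$ we have $V^*>x$, so $g(S)\le e^{\gamma V_2}$ by (3.2). Where $\varphi^->0$ we have $V^*\le x$. Then either $S>x$ and $V_2\le x\,y(S/x)$, or $V_2\le S\le x$. In both cases $g(S)\ge e^{\gamma V_2}$.

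So (3.5) remains true when $g(S)$ is replaced by $e^{\gamma V_2}$. This says that $E_\theta\varphi\ge0$. ∎

**Corollary 3.5.** *For every $\theta$ and every $L\in\mathcal L_m(c)$,*
$$\min_{\hat V\text{ loss-free}}R_L(\theta,c\hat V)=E_\theta\min_{V_2\le v\le V^*}L(cv/\sigma_2).\tag{3.6}$$
*The resulting reduction in risk from the BAEE is largest at $\sigma_1=\sigma_2$, where it equals*
$$\frac{c}{2m}\,E|TL'(cT)|.\tag{3.7}$$

**Proof:** Let $C$ be the constant equal to $\sigma_2/c$ at the given $\theta$. By Theorem 3.3(i), $V_C^*$ is loss-free. Its risk at $\theta$ is the right side of (3.6). Its distribution function agrees with that of $V^*$ below $C$ and with that of $V_2$ above $C$. By Theorem 3.4 it minimizes both integrals in (1.3).

By (1.4), its reduction in risk is $\int_0^{1/c}|\ell'|f_{m+1}h^*_\eta\,du$. Since $h_\eta^*\le h_1^*=1$ and $\int\ell'f_{m+1}=0$, the largest value is $\frac12\int|\ell'|f_{m+1}\,du$. This is (3.7). ∎

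### 3.3. Improved estimators for special loss functions

The Stein-type estimator of [2, Corollary 3.2] is $\delta_{2S1}=\max\{cV_2,\beta^*S\}$, where $\beta^*$ depends on the loss.

When $r\ge2$, no statistic that is at least a fixed positive multiple of $S$ is loss-free. Its distribution function is $O(u^{m+r})$ as $u\to0$, which contradicts $G\ge F_{m+1}$. In particular, $\delta_{2S1}/c$ is not loss-free.

Truncation removes this defect. For the three losses of [2] we have $\beta^*<c$, so Theorem 3.3(ii) applies with $\kappa=\beta^*/c$. It gives the estimators $\delta_T=\min\{cV^*,\delta_{2S1}\}$ with the following constants.

| Loss | $c$ | $\beta^*$ |
|---|---|---|
| Quadratic, $(t-1)^2$ | $1/(m+1)$ | $1/(M+1)$ |
| Entropy, $t-\ln t-1$ | $1/m$ | $1/M$ |
| Symmetric, $t+t^{-1}-2$ $(m\ge2)$ | $\{m(m-1)\}^{-1/2}$ | $\{M(M-1)\}^{-1/2}$ |

Each of the three statistics $\delta_T/c$ is tuned to one loss and gives a strict improvement under all bowl-shaped losses.

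## 4. Special sampling schemes

The proofs use two features of the design. Each sample supplies $m_i$ independent exponential spacings with mean $\sigma_i$. Its first observed value is independent of these spacings, and equals $\mu_i$ plus $\sigma_i$ times a sum of independent exponential variables with known means.

All results therefore hold for complete samples, type-II censored samples, progressively type-II censored samples and upper record values. In each case $m_i$ is the number of observed values minus one.

The mixtures in Lemma 1.2 only increase the locations. So the results also hold when the parameter space is restricted to $\mu_1,\mu_2\ge0$, as is natural for lifetimes.

## 5. Numerical comparison

We compare the estimators of $\sigma_2$ at $\sigma_1=\sigma_2=1$, keeping the notation of Section 3. The risks are available exactly.

The pairs $(V_2,S)$ and $(V^*,S)$ are distributed as the arrival times of a unit Poisson process with indices $(m,M)$ and $(m+1,M)$ respectively. Subtracting the two corresponding probabilities gives
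$$P(V_2\le u<V^*,\ \kappa S>u)=f_{m+1}(u)\,\bar F_r\big(u(1-\kappa)/\kappa\big).$$
So the statistic $V^*_{\kappa S}$ with $\kappa=1/(1+cr)$ has $h(u)=\bar F_r(cru)$. As $r\to\infty$, this tends to $1(u<1/c)$ for $u\ne1/c$. By (1.4), these affine equivariant statistics approach the bound (3.7) for every loss.

Under quadratic loss this choice of $\kappa$ gives $\delta_T$. Define the relative risk improvement (RRI) as the reduction in risk divided by the risk of the BAEE. Put $k=m+1$, so that $\kappa=k/(k+r)$ and the BAEE has risk $1/k$. Then (1.4) and (3.7) give
$$\mathrm{RRI}(\delta_T)=\frac{2\kappa^k(1-\kappa)^r}{k\,B(k,r)},\qquad\mathrm{RRI}_{\max}=\frac{2k^ke^{-k}}{k!}<\sqrt{\frac2{\pi k}},$$
where $B$ is the beta function and the maximum is over all loss-free statistics. Conditioning on $V_2/S$ gives
$$\mathrm{RRI}(\delta_{2S1})=\frac{M(M+1)}k\int_0^\kappa(\kappa-t)^2\,dI_{m,r}(t).$$

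**Table 1.** RRI in per cent under quadratic loss at $\sigma_1=\sigma_2$.

| $m_1=m_2$ | $\delta_{2S1}$ | $\delta_T$ (loss-free) | Loss-free maximum |
|---|---|---|---|
| 1 | 29.6 | 29.6 | 54.1 |
| 2 | 32.8 | 27.6 | 44.8 |
| 5 | 33.1 | 21.5 | 32.1 |
| 10 | 31.9 | 16.4 | 23.9 |
| 29 | 29.6 | 10.2 | 14.5 |

In small or heavily censored samples, $\delta_T$ keeps most of the gain of $\delta_{2S1}$. In large samples, the RRI of any loss-free correction is at most of order $m_2^{-1/2}$, however large the first sample is.

## 6. Conclusions

When the loss is known, the BAEEs of both ordered scales can be improved. When one correction must serve every bowl-shaped loss, the two scales behave differently. The BAEE of the smaller scale admits no improvement. The BAEE of the larger scale does, and the admissible range of corrections is exact: every loss-free statistic lies stochastically between $V_2$ and $V^*$, and both of these are loss-free. Formula (3.6) gives the smallest risk attainable without knowledge of the loss, for every censoring scheme, loss and parameter point.
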